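# A nearly tight tradeoff between size and accuracy for linear relaxations of the min length directed cycle problem in sparse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $n^{\varepsilon}$, how large a linear program must be in the worst case to estimate the minimum length of a directed cycle in a sparse network. The constraints may depend on the network in any way, but the nonnegative arc lengths enter only through the objective. For a network with $n$ nodes and $m$ arcs and for $1\le\alpha\le n$, a program with $O(nm/\alpha)$ inequalities gives a lower bound within a factor $\alpha$ of the optimum. The case $\alpha=1$ corresponds to $n$ shortest path problems, and the case $\alpha=n$ is the minimum mean cycle problem. We prove that for every $\varepsilon>0$ and all large $n$ there is a network of maximum degree three on which every relaxation with ratio $\alpha$ has at least $n^{2-\varepsilon}/\alpha$ inequalities. One network serves for all $\alpha$. The bound is unconditional. It concerns linear programs, and is not a bound on running time.

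## 1 Introduction.

We study certificates for the Minimum Length Directed Cycle (MLDC) problem in a graph $G=(V,A)$ with $n$ nodes and $m$ arcs. Orlin and Sedeño-Noda [13] solve this problem in $O(nm)$ time, which improves on the earlier $O(nm+n^2\log\log n)$ bound when the graph is sparse. Their algorithm finds the value $\lambda^*$ of a Minimum Mean Cycle (MMC) and then solves $n$ truncated shortest path problems. It relies on the fact that the optimum lies between $\lambda^*$ and $n\lambda^*$.

They also point out a contrast between the two stages. One vector of node potentials certifies $\lambda^*$, and it can be checked in $O(m)$ steps. For the MLDC, they argue heuristically that a proof of optimality needs $\Omega(n)$ shortest path computations. Thus there is a certificate of size $m$ that may lose a factor $n$, and one of size $nm$ that loses nothing. We ask how far either of them, or anything between them, can be improved. For example, could a different linear program of nearly linear size replace the MMC and lose only a factor $\sqrt n$?

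We answer this question for sparse graphs. A simple interpolation between the two certificates has size $O(nm/\alpha)$ and ratio $\alpha$ (Theorem 2.1). Our main result (Theorem 3.2) gives, for every $\varepsilon>0$, graphs of maximum degree three on which every linear relaxation satisfies
$$\text{size}\times\text{ratio}\ \ge\ n^{2-\varepsilon}.$$
On these graphs, a relaxation of size $n^{1+\delta}$ has ratio at least $n^{1-\delta-\varepsilon}$, so the MMC is essentially the best relaxation of its size. At the other end, nearly quadratic size is needed even for a ratio of $n^{o(1)}$. As is usual for extended formulations, the constraints are chosen before the arc lengths.

Earlier evidence for the $nm$ bound was conditional. Agarwal and Ramachandran [1] reduced the MLDC to other problems on sparse graphs. Lincoln, Vassilevska Williams and Williams [12] derived its hardness from a hypothesis on minimum weight cliques, which Alman and Vassilevska Williams [2] have since refuted. For approximation, Chechik et al. [7] obtain ratio $O(k\log k)$ in $\tilde O(m^{1+1/k})$ time. Our theorem shows that linear relaxations cannot match this tradeoff.

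Our model is that of Yannakakis [16], as extended to approximation by Braun et al. [4]. We know of no published lower bound for the MLDC in this model beyond the dimension bound, which is at most $m$. The closest result for another polynomially solvable problem is the nearly cubic bound of Pelleriti and Pokutta [14] for exact formulations of spanning trees.

The closest in method are Chan et al. [6], Göös et al. [8] and Kothari et al. [11]. From them we take the plan of planting a signed measure at random and splitting nonnegative functions into parts that are fixed on a few coordinates and spread on the rest. Their general theorems lose a constant factor in the exponent, which we cannot afford between $n$ and $n^2$. We also use the Nullstellensatz lower bound for induction of Buss and Pitassi [5], and a polynomial argument of Balister et al. [3]. We prove everything that we need, apart from linear programming duality.

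The paper is arranged as follows. Section 2 defines the model, gives the upper bound and collects three tools. Section 3 constructs the network and proves the lower bound. Section 4 lists what remains open.

## 2 Linear relaxations of the MLDC problem: initial results.

Let $G=(V,A)$ contain a directed cycle. For a directed cycle $W$, let $\chi^W$ be its incidence vector. For lengths $c\ge0$, let $\mathrm{mldc}(c)=\min_W c(W)$. We write $[r]=\{1,\dots,r\}$.

A *linear relaxation of size $R$* is a system
$$Dx+Ey=b,\qquad y\ge0,\qquad x\in\mathbb R^A,\ y\in\mathbb R^R,$$
that has a solution $(\chi^W,y^W)$ for every cycle $W$. It has *ratio* $\alpha\ge1$ if $c\cdot x\ge \mathrm{mldc}(c)/\alpha$ for every solution $(x,y)$ and every $c\ge0$. Any system with $R$ inequalities, and with any number of equations and auxiliary variables, can be put in this form by adding slacks and eliminating the other auxiliary variables.

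**THEOREM 2.1.** *For $1\le\alpha\le n$, every graph has a linear relaxation of size $O(nm/\alpha)$ and ratio $\alpha$.*

*Proof.* Partition $V$ into $\lceil n/\lfloor\alpha\rfloor\rceil$ groups of at most $\alpha$ nodes. Take a nonnegative circulation $y^i$ for each group $i$, and let $x=\sum_i y^i$. Require that the flow of $y^i$ through the nodes of group $i$, summed over all $i$, be at least 1.

A cycle $W$ is represented by setting $y^i=\chi^W$ for one group that it meets. Conversely, decompose each $y^i$ of a solution into cycles. A cycle visits at most $\alpha$ nodes of a group, so the coefficients of all these cycles sum to at least $1/\alpha$. Hence $c\cdot x\ge\mathrm{mldc}(c)/\alpha$. ∎

With a single group, the optimum of this program is the minimum cycle mean $\lambda^*$ of Karp [9]. The next lemma is standard; see [4, 16].

**LEMMA 2.1.** *Consider a relaxation of size $R$ and ratio $\alpha$.*

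*(a) If $c\ge0$ and $\mathrm{mldc}(c)\ge1$, there are $\gamma_0,\dots,\gamma_R\ge0$ such that $c(W)-1/\alpha=\gamma_0+\sum_r\gamma_r y^W_r$ for every cycle $W$.*

*(b) If $G$ has $N$ disjoint cycles, then $R\ge N-1$.*

*Proof.* By duality there is a row vector $u$ with $uD=c$, $uE\le0$ and $ub\ge1/\alpha$. Take $\gamma_0=ub-1/\alpha$ and $\gamma_r=-(uE)_r$. This proves (a).

For (b), taking $c$ to be a unit vector shows that every solution has $x\ge0$. So $D$ has trivial kernel, and $x$ is an affine function of $y$. The $N$ incidence vectors are affinely independent. ∎

A string $z$ of bits has a *descent at $i$* if $z_i=1$ and $z_{i+1}=0$. Every string that starts with 1 and ends with 0 has a descent. In a signed combination of such strings, however, the descents can cancel. The following is a form of the lower bound of Buss and Pitassi [5].

**LEMMA 2.2.** *For every $k\ge0$ there is an integer valued function $\nu_k$ on the strings of length $2^{k+1}$ with these properties. It is supported on strings that start with 1 and end with 0, and its values sum to 1. For every $i$ and every function $f$ of fewer than $k$ coordinates,*
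$$\sum_z\nu_k(z)\,\mathbf 1[z\text{ has a descent at }i]\,f(z)=0.$$

*Proof.* Let $\nu_0$ be the unit mass on the string 10. Let $\delta_0$ and $\delta_1$ be the unit masses on the all-zero and all-one strings of length $2^{k+1}$, and set
$$\nu_{k+1}=\nu_k\otimes\delta_0+\delta_1\otimes\nu_k-\nu_k\otimes\nu_k .$$
The support and the sum are as claimed, and no string in the support has a descent between its two halves.

By linearity we may assume $f=f'\otimes f''$, with fewer than $k+1$ coordinates in all. If $i$ lies in the first half, the sum in question is
$$\Big(\sum_z\nu_k(z)\mathbf 1[\text{descent at }i]f'(z)\Big)\Big(\sum_z(\delta_0-\nu_k)(z)f''(z)\Big).$$
If $f''$ is constant, the second factor vanishes. Otherwise $f'$ depends on fewer than $k$ coordinates, and the first factor vanishes by induction. The second half is symmetric, with $\delta_1-\nu_k$ in place of $\delta_0-\nu_k$. ∎

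For example, $\nu_1$ gives weight $+1$ to 1000 and 1110, and weight $-1$ to 1010. Both descents cancel, and the step from 0 to 1 in the middle is left with weight $-1$.

The last tool is a moment bound in the spirit of Kim and Vu [10].

**LEMMA 2.3.** *Let $(\theta_v)$ be independent random variables with finite ranges. Let $Z_1,Z_2,\dots$ be finitely many nonnegative random variables, where $Z_i$ is determined by $\theta_{S_i}$ and $|S_i|\le w$. Let $u$ be a positive even integer, let $0<\delta\le1$, and let $\sum_i\mathbb EZ_i\le\mu$. Suppose that for all $S$ with $|S|\le uw$ and all values of $\theta_S$,*
$$\sum_{i:\,S_i\cap S\ne\emptyset}\mathbb E[Z_i\mid\theta_S]\le\delta\mu .$$
*Then $\mathbb E\big(\sum_i(Z_i-\mathbb EZ_i)\big)^u\le(4\mu)^u\delta^{u/(w+1)}$.*

*Proof.* Expand the power as a sum over sequences $i_1,\dots,i_u$. A term vanishes if one of its sets $S_{i_j}$ meets none of the others. Call $j$ *old* if $S_{i_j}$ meets an earlier set, and *new* otherwise. The new sets are pairwise disjoint, and in a nonzero term each of them meets an old set. An old set meets at most $w$ new ones. So at least $u/(w+1)$ indices are old.

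Bound each term by $\mathbb E\prod_j(Z_{i_j}+\mathbb EZ_{i_j})$, and fix which indices are old. Sum over $i_u,\dots,i_1$ in this order, each time conditioning on the variables of the earlier sets. A new index gives a factor of at most $2\mu$, and an old index a factor of at most $2\delta\mu$. There are at most $2^u$ choices for the set of old indices. ∎

## 3 A sparse network on which size times ratio is nearly $n^2$.

Given a small relaxation, we construct lengths with $\mathrm{mldc}(c)\ge1$ together with a signed combination of cycles. The combination has large total weight and small total length, and each variable $y_r$ is essentially nonnegative on it. Lemma 2.1(a) then forces $\alpha$ to be large.

Lemma 2.2 cancels the arcs of positive length, but it leaves negative weight on some arcs of length zero. We cover this deficit with a second family of cycles whose total weight is much smaller. The deficit of the second family is covered by a third, and so on. Only the last and lightest family has positive length. We build this hierarchy in a model network, and hide it from the relaxation by placing the model at random.

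### 3.1 The network.

Fix an integer $B\ge8$. Let $k=10B^2$, $a=2^{k+1}$, $\nu=\nu_k$ and $\|\nu\|=\sum_z|\nu(z)|$. Define
$$s=a+2B,\qquad Q=(4s\|\nu\|)^{2B},\qquad L=(Q+1)s,$$
$$\ell=\Big\lceil\frac{B+5}3\Big\rceil,\qquad \eta=\frac1{8\|\nu\|L2^a}.$$
These are constants. The integer $q$ tends to infinity, and the constants in our asymptotic notation may depend on $B$.

Let $\Sigma=[q^3]^\ell$ and $N=|\Sigma|$, so that $q^{B+5}\le N\le q^{B+7}$. The network $G_q$ is a ring of $L$ butterflies. It has *main layers* indexed by the *positions* $i\in\mathbb Z_L$, and $\ell-1$ intermediate layers between consecutive main layers. Each layer is a copy of $\Sigma$. At the $r$-th step after a main layer, a word has an arc to every word of the next layer that agrees with it outside letter $r$. Thus $G_q$ has $O(q^{B+10})$ arcs.

Two nodes in consecutive main layers are joined by a unique path with $\ell$ arcs, which we call a *route*. An intermediate node of a route consists of a nonempty prefix of its last word followed by a nonempty suffix of its first word. This gives the following fact.

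**(R)** A given intermediate node lies on a route with probability at most $1/N$ if the two ends are uniform and independent. The probability is at most $q^{-3}$ if one end is fixed and the other is uniform.

Let $\Omega=\Sigma^{\mathbb Z_L}$. Each $\omega\in\Omega$ determines a cycle $W(\omega)$ made of $L$ routes.

**THEOREM 3.1.** *Let $q$ be sufficiently large, and let $h\in[B-1]$. If a linear relaxation for $G_q$ has size $R\le q^{B+h-2}$ and ratio $\alpha$, then $\alpha>q^{B-h-1}$.*

We fix $h$ and such a relaxation until this theorem is proved. Let $M=Q^{J+1}$ be the largest power of $Q$ that is at most $q^{B-h}$.

### 3.2 Pruning the cycles.

We regard $y_r$ as the function $\omega\mapsto y_r^{W(\omega)}$ on $\Omega$. We discard those that are identically zero, and scale the others to have maximum 1. Binary expansion gives sets $H_{r,i}\subseteq\Omega$ with
$$0\le y_r-\sum_{i=1}^{\lceil6\log_2N\rceil}2^{-i}\mathbf 1_{H_{r,i}}\le N^{-6}.\tag{3.1}$$
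Let $\mathcal H$ be the list of these sets.

For $I\subseteq\mathbb Z_L$, let $\mathrm{cov}(I)=|I+\{0,\dots,h-1\}|$. Define thresholds
$$\tau_\emptyset=q^{1-2h}/M,\qquad \tau_I=q^{\mathrm{cov}(I)+1-2h}\quad(I\ne\emptyset).$$
They are nondecreasing in $I$. If $\tau_I\le1$, then any two positions of $I$ are at cyclic distance less than $h$. Since $L\ge3h$, the set $I$ then lies within $h$ consecutive positions. The bound on $R$ gives
$$|\mathcal H|\,\tau_\emptyset=O(q^{-1}\log q)<\eta^L.\tag{3.2}$$

A *fiber* is a set $F=\{\omega:\omega_I=\xi\}$, and we write $\tau_F=\tau_I$. The set $\Omega$ is the fiber with $I=\emptyset$. A *line* is a fiber with $|I|=L-1$. Let $f[F]$ denote the mean of a function $f$ on $F$.

A set $P\subseteq F$ is a *witness for $F$* if $\mathbf 1_P[F]\ge\tau_F$, and $\mathbf 1_P[F']\le\tau_{F'}$ for every fiber $F'\subsetneq F$. Every set of density at least $\tau_\emptyset$ in $\Omega$ contains a witness. To find one, intersect the set with a minimal fiber on which its density reaches the threshold.

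> **Procedure Prune**
>
> $\Omega^*:=\Omega$;
>
> **while** one of the following rules deletes a point **do** apply it:
>
> 1. if $H\in\mathcal H$ and $\omega\in H\cap\Omega^*$ lies in no witness contained in $H\cap\Omega^*$, then delete $\omega$ from $\Omega^*$ and charge it to $H$;
> 2. if at least $\eta N$ points of a line have been deleted, then delete the rest of the line.

*Figure 1. The procedure that selects the cycles to be used.*

**LEMMA 3.1.** *At termination, $\Omega^*\neq\emptyset$. If any fixed set of coordinates of a point of $\Omega^*$ is resampled uniformly and independently, the result lies in $\Omega^*$ with probability at least $1-L\eta$.*

*Proof.* The points charged to $H$ contain no witness, since the first point of that witness to be deleted would not have satisfied Rule 1. So their density is less than $\tau_\emptyset$. By (3.2), fewer than $(\eta N)^L$ points are charged in all.

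We now use the argument of [3]. Identify $\Sigma$ with $N$ real numbers. By counting dimensions, some nonzero polynomial of degree less than $\lceil\eta N\rceil$ in each of its $L$ variables vanishes on all charged points. If it vanishes at $\lceil\eta N\rceil$ points of a line, it vanishes on the whole line. By induction it vanishes on every deleted point. Its degree in each variable is less than $N$, so it does not vanish on all of $\Omega$.

For the last claim, resample one coordinate at a time. By Rule 2, each step leaves $\Omega^*$ with probability less than $\eta$. ∎

A *piece* on a fiber $F$ with $\tau_F\le1$ is a function $\varphi:\Omega\to[0,1]$ that vanishes outside $F\cap\Omega^*$, has mean $\bar\varphi=\varphi[F]>0$, and satisfies
$$\varphi[F']\le2^{L+1}\,\frac{\tau_{F'}}{\tau_F}\,\bar\varphi\qquad\text{for every fiber }F'\subseteq F.\tag{3.3}$$

**LEMMA 3.2.** *For each $H\in\mathcal H$, the function $\mathbf 1_{H\cap\Omega^*}$ is a sum of pieces, with at most two on each fiber.*

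*Proof.* For every fiber $F$ that has a witness inside $H\cap\Omega^*$, choose one and call it $P_F$. A point lies in $2^L$ fibers, so
$$f=\mathbf 1_{H\cap\Omega^*}-2^{-L}\sum_F\mathbf 1_{P_F}\ge0 .$$
While some fiber has $f[F]\ge\tau_F$, take a minimal one and split off $f\mathbf 1_F$ from $f$. This is a piece, and no fiber is used twice. At the end, $f[F]<\tau_F$ for every fiber.

By Rule 1, each point of $H\cap\Omega^*$ lies in a fiber $F$ for which $P_F$ was chosen. Add the remaining value of $f$ at that point to $2^{-L}\mathbf 1_{P_F}$, for one such $F$. The resulting function has mean at least $2^{-L}\tau_F$ on $F$, and mean at most $2\tau_{F'}$ on each $F'\subsetneq F$. Also $\tau_F\le1$, because $F$ has a witness. So this function is a piece. ∎

We fix these decompositions. In all, they contain $O(N^{B+2})$ pieces, since $|\mathcal H|\le N^2$ and the fiber of a piece has $|I|\le B$.

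### 3.3 The model network.

A *ladder* has $s$ rungs. Each rung has one node on rail 0 and one on rail 1, and all four arcs lead from each rung to the next. An arc of a ladder from rail 1 to rail 0 is a *down arc*. A path through a ladder is described by a string of $s$ bits. The $a$ rungs $B+1,\dots,B+a$ are *active*.

The *skeleton* has one ladder $t$ for each depth $j\in\{0,\dots,J+1\}$ and each address $(t_1,\dots,t_{J+1})\in[Q]^{J+1}$. So there are $M$ ladders of each depth. If $j\le J$, the $i$-th *child* of $t$ is the ladder of depth $j+1$ whose address is obtained by setting $t_{j+1}=i$. A ladder of positive depth has $Q$ parents.

For each ladder $t$ of depth at most $J$ we add the following arcs, keeping one copy of each:

- from the last rail-0 node of $t$ to the first rail-0 node of child 1;
- for $i<Q$, from the last rail-1 node of child $i$ to the first rail-0 node of child $i+1$;
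- from the last rail-1 node of child $Q$ to the first rail-1 node of $t$.

None of these counts as a down arc. Rung $r$ of a ladder of depth $j$ has position $r+s(t_1+\dots+t_j)$ modulo $L$. Every arc then advances the position by one.

The *model* $Y$ has one copy of each skeleton node for each *label* $(\beta_1,\dots,\beta_h;\pi)\in[q]^{h+1}$. Each skeleton arc $(v,v')$ gives all arcs of the form
$$(v;\beta_1,\dots,\beta_h;\pi)\to(v';\beta_2,\dots,\beta_{h+1};\pi').$$
Positions, rails and down arcs are inherited from the skeleton. We call $\pi$ the *private letter* of the node. An *element* of $Y$ is a node or an arc, and we identify it with its set of nodes. The degrees in $Y$ are $O(q^2)$, and the number of elements is $O(JMq^{h+3})=O(q^{B+4})$.

**LEMMA 3.3.** *Every directed cycle of $Y$ contains a down arc.*

*Proof.* Consider a node on rung $r$ of a ladder $t$ of depth $j$. Give it the key $(t_1,\dots,t_j,0,r)$ if it is on rail 0, and $(t_1,\dots,t_j,Q+1,r)$ if it is on rail 1. Every arc other than a down arc strictly increases the key in lexicographic order. ∎

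Let $t$ have depth at most $J$. A *bundle* $g$ of $t$ consists of two words $\beta,\pi\in[q]^{\mathbb Z_L}$ and, for each child of $t$, a *rising* string $0^i1^{s-i}$ with $1\le i<s$. For $z\in\{0,1\}^a$, the cycle $C(g,z)$ of $Y$ crosses $t$ along $1^Bz0^B$ and then crosses the children along their rising strings. Its node at position $i$ has label $(\beta_i,\dots,\beta_{i+h-1};\pi_i)$. The elements of $g$ are those of these $2^a$ cycles, and $V(g)$ is their set of nodes.

Set $\nu^t=\nu$ if $t$ has positive depth. If $t$ has depth 0, let $\nu^t$ be the unit mass on $10^{a-1}$.

### 3.4 Placing the model at random.

Choose $\theta(v)\in\Sigma$ uniformly and independently for the nodes $v$ of $Y$. A node at position $i$ *occupies* the node $\theta(v)$ of main layer $i$. An arc occupies the intermediate nodes of the route between the images of its ends. The cycle $C(g,z)$ is mapped to a point $\theta C(g,z)\in\Omega$.

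Two elements *clash* if they have no node of $Y$ in common but occupy a common node of $G_q$. Clashing elements have the same positions. An element is *spoiled* if it clashes with some element. We will use the following fact.

**(C)** Given $\theta$ on a set $S$ of $O(1)$ nodes that contains an element $e$, the expected number of elements $e'\not\subseteq S$ that clash with $e$ is $O(1/q)$.

Indeed, $O(q^2)$ arcs have exactly one end in $S$, and by (R) each clashes with $e$ with probability at most $\ell q^{-3}$. Each of the $O(q^{B+4})$ elements disjoint from $S$ does so with probability at most $\ell/N$.

Call an arc of $Y$ *free* if it is not a down arc and neither it nor one of its ends is spoiled. We define the lengths $c$ on $G_q$ to be 0 on the routes of free arcs and 1 elsewhere.

**LEMMA 3.4.** *For every $\theta$, $\mathrm{mldc}(c)\ge1$.*

*Proof.* We first show that a route of length zero is the route of a free arc. Its first arc lies on such a route. Suppose that its first $i<\ell$ arcs follow the route of a free arc $e$, and that its next arc lies on the route of a free arc $e'$. These two routes share an intermediate node. Since $e$ and $e'$ do not clash, they have the same tail or the same head. In the first case their routes agree up to the shared node, and in the second they agree after it. Either way, the first $i+1$ arcs follow the route of one free arc.

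A cycle of length zero therefore consists of routes of free arcs. The ends of these arcs are unspoiled, so consecutive arcs meet at the same node of $Y$. They form a closed walk with no down arc, contrary to Lemma 3.3. ∎

A bundle is *alive* if none of its elements is spoiled and all $2^a$ of its cycles are mapped into $\Omega^*$. Let $\kappa=Q/(4s\|\nu\|)$, and let $j(t)$ be the depth of $t$. Our signed combination of cycles is the following linear functional on functions $f:\Omega\to\mathbb R$:
$$\langle f\rangle=\sum_{t:\,j(t)\le J}\kappa^{j(t)}\ \operatorname*{avg}_{g\text{ of }t}\ \mathbf 1[g\text{ alive}]\sum_z\nu^t(z)\,f(\theta C(g,z)).$$
It uses only values of $f$ on $\Omega^*$. Its coefficients have absolute sum at most $(J+1)M\kappa^J\|\nu\|\le N^3$. We write $\langle c\rangle$ for its value on $\omega\mapsto c(W(\omega))$.

**LEMMA 3.5.** *For every $\theta$, $\langle c\rangle\le\ell M$. With probability at least $3/4-o(1)$, $\langle1\rangle\ge\kappa^JM/2$.*

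*Proof.* In an alive bundle, only the routes of down arcs can have positive length. At positive depth, each down arc has total weight zero by Lemma 2.2. At depth 0, the one cycle used has one down arc. This proves the first claim.

By Lemma 3.1 and (C), a given bundle fails to be alive with probability at most $2^aL\eta+O(1/q)\le1/8+o(1)$. By Markov's inequality, at least half of the bundles of depth $J$ are alive with probability at least $3/4-o(1)$. Finally, $\sum_z\nu^t(z)=1$ for every $t$. ∎

### 3.5 Estimates for a single piece.

Fix a piece $\varphi$ on the fiber $\{\omega:\omega_I=\xi\}$. Let $U$ be a set of nodes of $Y$, one at each position of $I$, and let $z\in\{0,1\}^a$. We define a *class* $\mathcal K$ of bundles in one of two ways.

- If $I\ne\emptyset$, fix a ladder $t$. Then $\mathcal K$ consists of the bundles $g$ of $t$ with $U\subseteq C(g,z)$.
- If $I=\emptyset$, fix a depth. Then $\mathcal K$ consists of all bundles of that depth.

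We consider only nonempty classes. A class is *quiet* if $I=\emptyset$, or if $I$ contains no position of an active rung of $t$. A quiet class does not depend on $z$. We write $\varphi_g=\varphi(\theta C(g,z))$.

An event has *overwhelming probability* if, for every constant $u$, it fails with probability $O(q^{-u})$. All estimates are uniform in the piece and the class.

**LEMMA 3.6.** *Conditioned on $\theta(U)=\xi$, the following hold with overwhelming probability, where the averages are over $g\in\mathcal K$.*

*(a) $\operatorname{avg}\varphi_g=(1+o(1))\bar\varphi$.*

*(b) If $\mathcal K$ is quiet, $\operatorname{avg}\varphi_g\mathbf 1[\text{some cycle of }g\text{ is mapped outside }\Omega^*]\le\big(\frac1{8\|\nu\|}+o(1)\big)\bar\varphi$.*

*(c) If $\mathcal K$ is quiet, $\operatorname{avg}\varphi_g\mathbf 1[g\text{ has a spoiled element }e\not\subseteq U]=o(\bar\varphi)$.*

*Proof.* Let $S'$ be a nonempty set of nodes at distinct positions outside $I$, and let $I'$ consist of $I$ and these positions. We claim that
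$$\Pr_{g\in\mathcal K}[S'\subseteq V(g)]=O\Big(\frac{\tau_I}{q\,\tau_{I'}}\Big).\tag{3.4}$$
The letters of $g$ not fixed by $U$ are uniform and independent. The event fixes $\mathrm{cov}(I')-\mathrm{cov}(I)$ further letters of $\beta$ and at least one further private letter. If $I=\emptyset$, it also confines $g$ to at most $Q$ of the $M$ ladders of its depth. This proves (3.4).

Now let $S$ be a set of $O(1)$ nodes outside $U$, with arbitrary values $\theta_S$. If $S$ misses $C(g,z)$, then $\mathbb E[\varphi_g\mid\theta_S]=\bar\varphi$. If $S$ meets $C(g,z)$ in $S'$, then (3.3) bounds this expectation by $O(\bar\varphi\,\tau_{I'}/\tau_I)$. Summing over $S'$ and using (3.4) gives
$$\operatorname{avg}\ \mathbf 1[S\text{ meets }C(g,z)]\ \mathbb E[\varphi_g\mid\theta_S]=O(\bar\varphi/q).\tag{3.5}$$
In a quiet class, all nodes of $V(g)\setminus U$ have positions outside $I$. By (3.4), $S$ then meets $V(g)$ for only an $O(1/q)$ fraction of the bundles. So, for a quiet class,
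$$\operatorname{avg}\ \mathbf 1[S\text{ meets }V(g)]\ \mathbb E[\varphi_g\mid\theta_S]=O(\bar\varphi/q).\tag{3.6}$$

In each part we apply Lemma 2.3 to the variables outside $U$, with $\mu=\bar\varphi$, $w=O(1)$ and $\delta=O(1/q)$. Since $u$ may be any even constant, Markov's inequality shows that the sum is within $\bar\varphi q^{-1/(2w+2)}$ of its mean with overwhelming probability.

(a) The mean is $\bar\varphi$, and (3.5) is the hypothesis of Lemma 2.3.

(b) The hypothesis follows from (3.6). To bound the mean, condition on $\theta C(g,z)$. If $\varphi_g>0$, this point lies in $\Omega^*$. The image of any other cycle of $g$ is obtained from it by resampling some coordinates. By Lemma 3.1, the mean is at most $2^aL\eta\bar\varphi=\bar\varphi/(8\|\nu\|)$.

(c) The quantity is at most the sum of the terms $\varphi_g\mathbf 1[e,e'\text{ clash}]/|\mathcal K|$. Here $g\in\mathcal K$, $e\not\subseteq U$ is an element of $g$, and $e'$ is an element of $Y$ that is disjoint from $e$ and has the same positions. It suffices to show that this sum has conditional expectation $O(\bar\varphi/q)$ for every $S$ and $\theta_S$ as above, including $S=\emptyset$.

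The terms with $e'\not\subseteq V(g)\cup S$ contribute $O(\bar\varphi/q)$, by (3.5) and by (C) applied to $V(g)\cup S$. For each $g$ there are only $O(1)$ other terms. Those in which $S$ meets $V(g)$ contribute $O(\bar\varphi/q)$, by (3.6).

In a remaining term, the images of the nodes of $e\setminus U$ are uniform and independent, even after we reveal $\theta$ on $e'$. Let $I'$ consist of $I$ and the positions of $e$. Once $\theta$ is revealed on both $e$ and $e'$, the clash is decided, and the conditional expectation of $\varphi_g$ is $O(\bar\varphi\,\tau_{I'}/\tau_I)$ by (3.3). There are two cases.

- If $e$ meets $U$, the clash has probability at most $\ell q^{-3}$, and $\tau_{I'}/\tau_I\le q$.
- If $e$ misses $U$, the clash has probability at most $\ell/N$, and $\tau_{I'}/\tau_I\le Mq^{h+1}\le q^{B+1}$.

In both cases the expectation of $\varphi_g\mathbf 1[e,e'\text{ clash}]$ is $O(\bar\varphi/q)$. ∎

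Suppose that $\mathcal K$ is quiet, that $U$ contains no spoiled element, and that (a)–(c) hold for every $z$. Then for each $z$, the average of $\varphi_g\mathbf 1[g\text{ alive}]$ differs from $\bar\varphi$ by at most $(1/(8\|\nu\|)+o(1))\bar\varphi$. The values of $\nu^t$ have sum 1 and absolute sum at most $\|\nu\|$. Hence
$$\operatorname*{avg}_{g\in\mathcal K}\ \mathbf 1[g\text{ alive}]\sum_z\nu^t(z)\varphi(\theta C(g,z))\ \ge\ \bar\varphi/2.\tag{3.7}$$

For $I\neq\emptyset$, define
$$X(t,U)=\operatorname*{avg}_{g\text{ of }t}\ \mathbf 1[g\text{ alive}]\sum_z\nu^t(z)\,\mathbf 1[U\subseteq C(g,z)]\,\varphi(\theta C(g,z)).$$
Then $\langle\varphi\rangle=\sum_U\sum_t\kappa^{j(t)}X(t,U)$.

Call $t$ *critical for $U$* if some cycle of a bundle of $t$ contains $U$, and $I$ contains the position of an active rung of $t$. Recall that $I$ lies within $h<B$ consecutive positions. So in this case $U$ lies in the ladder $t$ and avoids its first and last rungs. In particular, $U$ has at most one critical ladder.

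Call $U$ *falling* if it has a critical ladder of positive depth, and a node of $U$ on rail 1 is on an earlier rung than a node of $U$ on rail 0. For falling sets we need a much smaller error than Lemma 3.6 provides. We obtain it by an orthogonality argument like the one in Sherstov's pattern matrix method [15].

**LEMMA 3.7.** *If $U$ is falling and $t$ is its critical ladder, then, with no conditioning on $\theta$, $\mathbb E|X(t,U)|=O(q^{B-k/2})$.*

*Proof.* Let $\nu_U(z)=\nu(z)$ if $1^Bz0^B$ agrees with the rails of $U$, and let $\nu_U(z)=0$ otherwise. Split this condition according to the full pattern of rails between the first and last rungs of $U$. Each such pattern has fewer than $B$ bits and has a descent. For $z$ in the support of $\nu$, every descent of $1^Bz0^B$ lies inside $z$. By Lemma 2.2, $\nu_U$ is therefore orthogonal to every function of fewer than $k-B$ coordinates.

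Toss a fair coin for each label and each active rung of $t$ whose position is not in $I$. On heads, exchange the two nodes that have this rung and this label. The two nodes have the same predecessors and successors, so the result is an automorphism $\sigma$ of the digraph $Y$. The map $\theta\circ\sigma$ has the same distribution as $\theta$.

For a bundle $g$ of $t$ we have $\sigma C(g,z)=C(g,z\oplus\sigma_g)$. Here $\sigma_g$ lists the coins met by $g$, and is zero at the positions in $I$. Since $\sigma$ permutes the elements and the cycles of $g$, it does not affect whether $g$ is alive.

Fix $\theta$. The value of $X(t,U)$ under $\theta\circ\sigma$ is $\operatorname{avg}_gX_g$, where $X_g$ is either identically zero or equal to
$$\sum_z\nu_U(z)\,\varphi(\theta C(g,z\oplus\sigma_g)).$$
Expand $z\mapsto\varphi(\theta C(g,z))$ in parity functions. Only parities of at least $k-B$ coordinates survive the sum. So $X_g$ is a linear combination of parities that each involve at least $k-2B$ of the coins met by $g$.

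It follows that $\mathbb E_\sigma X_gX_{g'}=0$ unless $g$ and $g'$ have the same private letter on at least $k-2B$ active rungs. This happens for at most a $2^aq^{2B-k}$ fraction of the pairs. Since $|X_g|\le\|\nu\|$, we get $\mathbb EX(t,U)^2=O(q^{2B-k})$. The lemma follows by the Cauchy–Schwarz inequality. ∎

### 3.6 Completing the proof.

**LEMMA 3.8.** *With probability $1-o(1)$, the sum of $\max\{0,-\langle\varphi\rangle\}$ over all pieces is at most $1/q$.*

*Proof.* There are polynomially many pieces, sets $U$ and classes. So with probability $1-o(1)$, the conclusions of Lemma 3.6 hold for all of them whenever $\theta(U)=\xi$. Assume that they do. If $I=\emptyset$, then (3.7), applied to each depth, gives $\langle\varphi\rangle\ge0$.

Let $I\ne\emptyset$, and fix $U$. If $\theta(U)\ne\xi$, or if $U$ contains a spoiled element, then $X(t,U)=0$ for all $t$. Otherwise, for a ladder $t$ that is not critical, let $\rho_t$ be the fraction of its bundles whose cycles contain $U$. By (3.7),
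$$X(t,U)\ge\rho_t\,\bar\varphi/2\ge0 .$$
A critical ladder of depth 0 also has $X(t,U)\ge0$, because $\nu^t\ge0$.

Suppose that $U$ has a critical ladder $t$ of depth $j\ge1$ and is not falling. The labels of $U$ agree with a fraction $\rho=q^{-\mathrm{cov}(I)-|I|}$ of the pairs $(\beta,\pi)$. By Lemma 3.6(a), $X(t,U)\ge-2\|\nu\|\rho\bar\varphi$. Some rising string agrees with the rails of $U$, so each of the $Q$ parents $t'$ of $t$ has $\rho_{t'}\ge\rho/s$. The total contribution of $U$ is therefore at least
$$\kappa^{j-1}\rho\,\bar\varphi\,\Big(\frac Q{2s}-2\|\nu\|\kappa\Big)=0 .$$

Thus the sum in the lemma is at most $\sum\kappa^J|X(t,U)|$, taken over all pieces and all falling sets $U$ with their critical ladders. There are $O(N^{B+2})$ pieces, each has at most $N^B$ sets $U$, and $\kappa^J\le N$. By Lemma 3.7, the expectation of this bound is
$$O\big(N^{2B+3}q^{B-5B^2}\big)=O\big(q^{-3B^2+18B+21}\big)=O(q^{-2}),$$
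since $B\ge8$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.1.* Choose $\theta$ for which the conclusions of Lemmas 3.5 and 3.8 hold. By Lemmas 3.4 and 2.1(a), there are $\gamma_r\ge0$ with
$$c(W(\omega))-1/\alpha=\gamma_0+\sum_r\gamma_ry_r(\omega)\qquad\text{for all }\omega\in\Omega .$$
Each $y_r$ has maximum 1, and $c(W(\omega))\le L\ell$. So $\gamma_r\le L\ell$.

Apply $\langle\cdot\rangle$ to both sides. We have $\gamma_0\langle1\rangle\ge0$. By (3.1), Lemma 3.2 and Lemma 3.8, the right side is at least
$$-L\ell\,\big(q^{-1}+R\,N^3N^{-6}\big)\ge-1 .$$
By Lemma 3.5, the left side is at most $\ell M-\kappa^JM/(2\alpha)$. Hence $\alpha\ge\kappa^J/(2\ell+2)$.

Finally, $\kappa=Q^{1-1/(2B)}$ and $q^{B-h}/Q^2<Q^J\le q^B$. So $\kappa^J\ge q^{B-h-1/2}/Q^2$, and $\alpha>q^{B-h-1}$ for large $q$. ∎

**THEOREM 3.2.** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a directed graph with $n$ nodes, each incident to at most three arcs, on which every linear relaxation of size $R$ and ratio $\alpha$ satisfies $R\,\alpha\ge n^{2-\varepsilon}$.*

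*Proof.* We first show that $R\alpha\ge q^{2B-4}$ on $G_q$. The constant points of $\Omega$ give $N$ disjoint cycles. So if $\alpha>q^{B-2}$, the claim follows from Lemma 2.1(b). Otherwise let $h\in[B-1]$ be the largest index with $\alpha\le q^{B-h-1}$. Then $\alpha>q^{B-h-2}$, and $R>q^{B+h-2}$ by Theorem 3.1.

Next, replace each node of $G_q$ by a directed path with one node for each incident arc. Attach the incoming arcs to the first nodes of the path and the outgoing arcs to the rest. The new graph has $O(q^{B+10})$ nodes, each of degree at most three, and its cycles correspond one to one to those of $G_q$. Given a relaxation for it, eliminate the coordinates of the path arcs. This gives a relaxation for $G_q$ of the same size. It has the same ratio, because the path arcs may be given length zero.

Choose $B\ge8$ with $(2B-4)/(B+11)>2-\varepsilon$, let $q=\lfloor n^{1/(B+11)}\rfloor$, and add isolated nodes until there are $n$. For large $n$ we have $q^{2B-4}\ge n^{2-\varepsilon}$. ∎

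## 4 Conclusions.

For graphs with $m=O(n)$ and for every $1\le\alpha\le n$, the worst case size of a smallest linear relaxation of the MLDC problem with ratio $\alpha$ lies between $n^{2-o(1)}/\alpha$ and $O(n^2/\alpha)$. The two stages of the algorithm of Orlin and Sedeño-Noda correspond to the two ends of this range. On sparse graphs, neither end can be improved by a polynomial factor within this model.

We have not determined the tradeoff for graphs with $m\ge n^{1+\Omega(1)}$, where Theorem 2.1 may not be best possible. We also leave open whether the factor $n^{o(1)}$ can be removed, and whether semidefinite relaxations can do better.
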